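# Convergence of Gradient Methods Scaled by Powers of the Broyden–Fletcher–Goldfarb–Shanno Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** Line search methods with the direction $-B_k^p g_k$ are investigated, where $g_k$ is the gradient, $B_k$ is the BFGS approximation of the Hessian and $p$ is a real number. For strongly convex objectives with Lipschitz gradient and the Wolfe line search, all exponents are classified. If $-2<p\le 0$, the convergence is R-linear. If $p>0$, the method always converges, but in three or more variables its worst-case error after $k$ iterations is $\exp(-\Theta(\log^* k))$, where $\log^*$ is the iterated logarithm. If $p\le -2$, the method can fail in two variables, even with the exact line search. No boundedness of the matrices is assumed.

**Keywords** Global convergence · Wolfe line search · Unconstrained optimization · Quasi-Newton methods · Worst-case rate

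**Mathematics Subject Classification** 90C30 · 90C53

## 1 Introduction

The Broyden–Fletcher–Goldfarb–Shanno (*BFGS*) method moves along $-B_k^{-1}g_k$, where $B_k$ approximates the Hessian. Powell [1] proved its global convergence on convex functions with the Wolfe line search. Byrd, Nocedal and Yuan [2] extended this to the restricted Broyden class without the Davidon–Fletcher–Powell (*DFP*) update, and Byrd and Nocedal [3] isolated the self-correcting property behind such proofs. Explicit global rates were derived in [4,5]. Recently, Liu et al. [6] showed that *DFP* can fail on a strongly convex function. In all these results, the gradient is multiplied by the inverse of the Hessian approximation.

The hybrid method *H-BFGS-CG*1 of Stanimirović et al. [7], which builds on [8], multiplies the gradient by $B_k$ itself. Its direction is $-(I+B_k)g_k$ plus a conjugate gradient term, and it is analyzed in [7] under hypotheses that make $B_k$ and $B_k^{-1}$ bounded. This suggests a question that we have not found in the literature: *which functions of the BFGS matrix can replace its inverse without destroying convergence?*

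We answer it for all powers $B_k^p$, on strongly convex functions with Lipschitz gradient and with the Wolfe line search. Convergence is guaranteed exactly when $p>-2$, and R-linear convergence is guaranteed in all dimensions exactly when $-2<p\le0$. In particular, the direction $-B_kg_k$ always converges, but the number of iterations needed for accuracy $\varepsilon$ can be a tower of exponentials of height proportional to $\ln(1/\varepsilon)$. The two convergence theorems also cover general classes of matrix functions.

The classical angle argument of [3] adapts to $-1\le p\le0$, but gives no uniform angle bound outside this interval. We therefore introduce two potentials that couple the gradient with the matrix.

Section 2 defines the methods and collects known tools. R-linear convergence is proved in Sect. 3. Positive exponents are treated in Sect. 4, and the failure for $p\le-2$ in Sect. 5. Section 6 contains conclusions.

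## 2 Preliminaries

We minimize $f:\mathbb R^n\to\mathbb R$ under the following assumption.

**Assumption 2.1** *The function $f$ is $m$-strongly convex and its gradient is $L$-Lipschitz continuous, for some $0<m\le L$.*

Let $x^*$ be the minimizer. We write $f_k=f(x_k)$, $\Delta_k=f_k-f(x^*)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Norms are Euclidean or spectral. Assumption 2.1 gives

$$2m\Delta_k\le\|g_k\|^2\le2L\Delta_k,\qquad y_k^Ts_k\ge m\|s_k\|^2,\qquad \|y_k\|^2\le L\,y_k^Ts_k .$$

We split the *BFGS* update into two stages:

$$E_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k},\qquad B_{k+1}=E_{k+1}+\frac{y_ky_k^T}{y_k^Ts_k}.\tag{1}$$

Thus $B_{k+1}s_k=y_k$, and

$$0\preceq E_{k+1}\preceq B_k,\qquad E_{k+1}s_k=0.\tag{2}$$

A positive function $\phi$ on $]0,\infty[$ acts on positive definite matrices through their eigenvalues.

**Algorithm 1** The $\phi$-*BFGS* method.

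**Require:** A point $x_0$ and a matrix $B_0\succ0$. Set $k=0$.

1. If $g_k=0$, STOP. Otherwise put $d_k=-\phi(B_k)g_k$.
2. Find $t_k>0$ by a line search and put $x_{k+1}=x_k+t_kd_k$.
3. Update the matrix by (1), increase $k$ by one and return to Step 1.

For $\phi(\lambda)=\lambda^p$ we speak of the $p$-*BFGS* method. Only infinite runs need to be considered.

Fix $0<\sigma<1/2$ and $\sigma<\omega<1$. The Wolfe conditions are

$$f_{k+1}\le f_k+\sigma g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\omega g_k^Ts_k.\tag{3}$$

The strong Wolfe conditions also require $|g_{k+1}^Ts_k|\le\omega|g_k^Ts_k|$. The exact line search satisfies (3) with $\sigma$ replaced by $m/(2L)$ and $\omega$ by $0$. In these cases, for some $c_0>0$,

$$t_k\ge c_0|g_k^Td_k|/\|d_k\|^2.\tag{4}$$

Backtracking from $t=1$, as used in [7], gives the first inequality in (3) and

$$t_k\ge\min\{1,\ c_0|g_k^Td_k|/\|d_k\|^2\}.\tag{5}$$

For all these line searches, $f_{k+1}\le f_k$ and strong convexity yield

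$$|g_k^Ts_k|\ge\tfrac m2\|s_k\|^2,\qquad f_k-f_{k+1}\ge\tfrac{\sigma m}2\|s_k\|^2.\tag{6}$$

The next lemma is known, and its main part is due to Byrd and Nocedal [3]. It holds for arbitrary nonzero steps.

**Lemma 2.1** *Let Assumption 2.1 hold. There is $M\ge1$ such that, for every $k$, at least $k/2$ indices $j<k$ are* good, *in the sense that*

$$s_j^TB_js_j\ge\|s_j\|^2/M,\qquad\|B_js_j\|\le M\|s_j\|,\qquad \|B_{j+1}-B_j\|\le M.\tag{7}$$

*Moreover, for some constant $C$,*

$$\sum_{j<k}\|B_{j+1}-B_j\|\le\operatorname{tr}B_0+2Lk,\qquad\|B_k\|\le\operatorname{tr}B_0+Lk,\qquad\|B_k^{-1}\|\le e^{C(k+1)}.\tag{8}$$

*Proof* Put $q_j=s_j^TB_js_j/\|s_j\|^2$ and $w_j=\|B_js_j\|^2/s_j^TB_js_j\ge q_j$. At step $j$, the positive quantity $\operatorname{tr}B-\ln\det B$ changes by at most $L-\ln m-(w_j-\ln q_j)$. The numbers $w_j-\ln q_j\ge w_j/2>0$ therefore have bounded averages. Markov's inequality gives (7), since $\|B_js_j\|\le w_j\|s_j\|$ and $\|B_{j+1}-B_j\|\le w_j+L$.

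The first two bounds in (8) follow from $\operatorname{tr}B_{j+1}\le\operatorname{tr}B_j-w_j+L$. The inverse form of (1) gives $\|B_{j+1}^{-1}\|\le(1+L/m)^2\|B_j^{-1}\|+1/m$, and hence the third. □

In the examples, we prescribe data $(x_k,g_k,f_k)$ and then interpolate them. Put $D_{ij}=f_i-f_j-g_j^T(x_i-x_j)$. Azagra and Mudarra [9] proved that data on an arbitrary set are interpolated by a convex function with Lipschitz gradient if and only if $D_{ij}\ge c\|g_i-g_j\|^2$ for all $i,j$ and some $c>0$. See [10] for finite sets.

**Lemma 2.2** *If there are $a,A>0$ such that*

$$D_{ij}\ge a\|x_i-x_j\|^2,\qquad\|g_i-g_j\|\le A\|x_i-x_j\|\qquad\text{for all }i,j,\tag{9}$$

*then the data are interpolated by a function satisfying Assumption 2.1.*

*Proof* Subtract the data of $\frac a2\|x\|^2$, apply the quoted theorem with $c=a/(2(A+a)^2)$, and add the quadratic back. □

**Remark 2.1** Dividing $f$ and $B_0$ by the same positive number preserves the iterates of the $p$-*BFGS* method and the Wolfe conditions, once $t_k$ is rescaled. So an example with $B_0=cI$ yields one with $B_0=I$. Examples extend to higher dimensions by adding squares of new variables that start at zero.

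## 3 A Class of R-Linearly Convergent Methods

In this section we impose the following condition.

**Assumption 3.1** *The function $\phi$ is positive and continuous, $\liminf_{\lambda\to0}\phi(\lambda)>0$, and $\lambda^2\phi(\lambda)\to\infty$ as $\lambda\to\infty$.*

It holds for $\lambda^p$ exactly when $-2<p\le0$. It also holds for $1+\lambda$.

For $p<-1$, a good step may be almost orthogonal to the gradient: take $B=\operatorname{diag}(1,\Lambda)$, $s=(1,1/\Lambda)^T$, $g=-B^{-p}s$ and let $\Lambda\to\infty$. We measure progress instead by the gap between $f$ and its Moreau envelope [11] in a metric proportional to $B^2$:

$$\Phi_T(x,B)=\max_u\Big\{f(x)-f(x+u)-\frac m{2T^2}\|Bu\|^2\Big\},\qquad T>0.$$

Write $\Phi_{T,k}=\Phi_T(x_k,B_k)$. The quadratic bounds on $f$ give

$$\frac{\|g_k\|^2}{2(L+m\|B_k\|^2/T^2)}\le\Phi_{T,k}\le\frac1{2m}\,g_k^T(I+B_k^2/T^2)^{-1}g_k.\tag{10}$$

### 3.1 Convergence Analysis

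**Lemma 3.1** *Let Assumption 2.1 and (6) hold, let $T\ge\max\{2,4L^2/\sigma\}$, and put $\rho=1+\|B_{k+1}-B_k\|/T$. Then*

$$(1-1/T)\,\Phi_{T,k+1}\le\rho^2\,\Phi_{T,k}-\tfrac{\sigma m}4\|s_k\|^2.\tag{11}$$

*Proof* The expression maximized in $\Phi_T(x,B)$ equals $h(u)-\frac m2N_B(u)^2$, where

$$h(u)=f(x)-f(x+u)+\tfrac m2\|u\|^2,\qquad N_B(u)^2=\|u\|^2+\|Bu\|^2/T^2 .$$

Since $h$ is concave and $h(0)=0$, we have $h(\theta u)\ge\theta h(u)$ for $0\le\theta\le1$. Comparing a maximizer $u$ with $\theta u$ and letting $\theta\to1$ gives $h(u)\ge mN_B(u)^2$. Hence, at the maximizer,

$$\frac m{2T^2}\|Bu\|^2\le\Phi_T(x,B).\tag{12}$$

Next, $N_{B_k}\le\rho N_{B_{k+1}}$. If $u$ is the maximizer for $(x_k,B_{k+1})$, then testing $u/\rho^2$ for $(x_k,B_k)$ shows that

$$\Phi_T(x_k,B_{k+1})\le\rho^2\Phi_{T,k}.\tag{13}$$

Finally, let $u$ be the maximizer for $(x_{k+1},B_{k+1})$, and test $u+s_k$ for $(x_k,B_{k+1})$. The secant equation gives

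$$\Phi_T(x_k,B_{k+1})\ge\Phi_{T,k+1}+f_k-f_{k+1}-\frac m{2T^2}\big(2y_k^TB_{k+1}u+\|y_k\|^2\big).$$

We have $2y_k^TB_{k+1}u\le T\|y_k\|^2+\|B_{k+1}u\|^2/T$. By (12) and (6), the right-hand side above is at least

$$(1-1/T)\Phi_{T,k+1}+\big(\sigma m/2-mL^2/T\big)\|s_k\|^2 .$$

Together with (13), this proves (11). □

**Theorem 3.1** *Let Assumptions 2.1 and 3.1 hold. For every $x_0$ and $B_0\succ0$, Algorithm 1 with the Wolfe, exact or backtracking line search converges R-linearly to $x^*$.*

*Proof* We first bound $t_k$ from below at a good index $k$. Let $\nu$ be the probability measure on the eigenvalues of $B_k$ whose weights are the squared coordinates of $s_k/\|s_k\|$ in an orthonormal eigenbasis. By (7), $\int\lambda\,d\nu\ge1/M$ and $\int\lambda^2d\nu\le M^2$. For $S=[1/(4M),4M^3]$ it follows that $\int_S\lambda\,d\nu\ge1/(2M)$, so $\nu(S)\ge1/(8M^4)$. Therefore

$$\frac{|g_k^Td_k|}{\|d_k\|^2}=\int\frac{d\nu}{\phi}\ge\frac1{8M^4\max_S\phi},$$

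and (5) bounds $t_k$ from below. With $W(\lambda)=(1+\lambda^2)\phi(\lambda)^2$, we obtain a constant $C_1$ such that, for all good $k$,

$$g_k^TW(B_k)g_k=\|d_k\|^2+\|B_kd_k\|^2\le C_1\|s_k\|^2.\tag{14}$$

Define

$$J_T=\{\lambda>0:\ (1+\lambda^2/T^2)^{-1}>\sqrt T\,W(\lambda)\}.$$

If $k$ is good and $B_k$ has no eigenvalue in $J_T$, then (10) and (14) give $\Phi_{T,k}\le C_1\sqrt T\|s_k\|^2/(2m)$. Let $\iota_{T,k}=1$ in this case, and $\iota_{T,k}=0$ otherwise.

Take $T\ge\max\{2,4L^2/\sigma,M\}$, so that $\rho\le2$ at good indices. Taking logarithms in (11) and using $\ln(\rho^2-a)\le2\ln\rho-a/\rho^2$, we get

$$T\ln\frac{\Phi_{T,k+1}}{\Phi_{T,k}}\le2+2\|B_{k+1}-B_k\|-c_1\sqrt T\,\iota_{T,k},\qquad c_1=\frac{\sigma m^2}{8C_1}.\tag{15}$$

Each $J_T$ is bounded, because $\lambda^2W(\lambda)\to\infty$. Also, $W$ has a positive infimum on every interval $]0,\Lambda]$, so $J_T$ misses that interval when $T$ is large. We can therefore choose admissible numbers $T_0<T_1<\dots<T_n$ such that the sets $J_{T_i}$ are pairwise disjoint and

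$$c_1\sqrt{T_0}/2\ge(n+1)(2+4L)+1.$$

The $n$ eigenvalues of $B_k$ cannot meet all $n+1$ sets. Thus, at every good index, $\iota_{T_i,k}=1$ for some $i$.

Put $\Psi_k=\sum_iT_i\ln\Phi_{T_i,k}$. Summing (15) and using Lemma 2.1 yields

$$\Psi_k\le\Psi_0+2(n+1)\operatorname{tr}B_0-k .$$

By (8) and (10), each $\Phi_{T_i,k}$ is at least a constant times $\|g_k\|^2/(k+1)^2$. Consequently,

$$m^2\|x_k-x^*\|^2\le\|g_k\|^2\le C(k+1)^2\exp\Big(-\frac{k}{T_0+\dots+T_n}\Big).\qquad□$$

**Remark 3.1** The full *H-BFGS-CG*1 method is also R-linearly convergent under Assumption 2.1 alone, by a simpler argument. For $k\ge1$ its direction is $d_k=-(I+B_k)g_k+r_k$. Here $r_k$ is the projection of $\beta_kd_{k-1}$ onto $g_k^\perp$, and $0\le\beta_k\le|y_{k-1}^Tg_k|/|g_{k-1}^Td_{k-1}|$. Hence $-g_k^Td_k\ge\|g_k\|^2$, and (6) gives $\|r_k\|\le(2L/m)\|g_k\|$. At a good index, taking the inner product of the formula for $d_k$ with $d_k$ gives $\|d_k\|\le(1+M+2L/m)\|g_k\|$. By (3) and (5), each such step removes a fixed fraction of $\Delta_k$.

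## 4 Methods with a Positive Exponent

Now let $\phi$ be positive and nondecreasing, possibly with limit zero at the origin. The danger is that the gradient concentrates on small eigenvalues of $B_k$. For $\mu>0$, we measure this by

$$\Theta_k=\mu\,g_k^T(B_k+\mu I)^{-1}g_k .$$

Put also $\chi_k=|g_k^Ts_k|/\|s_k\|$. The symbol $\log^*k$ denotes the number of applications of $\ln$ needed to bring $k$ to a value at most $1$.

### 4.1 Convergence Analysis

**Lemma 4.1** *If $\phi$ is positive and nondecreasing, then for every $\mu>0$,*

$$\Theta_{k+1}\le\Theta_k+\chi_k^2+\mu\,y_k^Ts_k .$$

*Proof* We omit the index $k$ on $B,g,s,y$. By (1),

$$\Theta_{k+1}=\max_v\Big\{2v^T(g+y)-\|v\|^2-\frac{v^TE_{k+1}v}\mu-\frac{(v^Ty)^2}{\mu\,y^Ts}\Big\}\le\mu\,g^T(E_{k+1}+\mu I)^{-1}g+\mu\,y^Ts .$$

Let $F=B(B+\mu I)^{-1}$, so that $B-BF=\mu F$. The Sherman–Morrison formula gives

$$\mu\,g^T(E_{k+1}+\mu I)^{-1}g=\Theta_k+\frac{(g^TFs)^2}{s^TFs}.$$

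In an orthonormal eigenbasis of $B$, let $F_i$ and $\phi_i$ be the eigenvalues of $F$ and $\phi(B)$. Let $\gamma_i$ be the coordinates of $g$, and put $w_i=\phi_i\gamma_i^2$. The sequences $F_i$ and $\phi_i$ are similarly ordered, so Chebyshev's inequality gives $\sum w_i\sum F_i\phi_iw_i\ge\sum F_iw_i\sum\phi_iw_i$. Since $s$ is parallel to $\phi(B)g$ and $F_i\le1$,

$$\frac{(g^TFs)^2}{s^TFs}=\frac{(\sum F_iw_i)^2}{\sum F_i\phi_iw_i}\le\frac{\sum F_iw_i\sum w_i}{\sum\phi_iw_i}\le\frac{(\sum w_i)^2}{\sum\phi_iw_i}=\chi_k^2.\qquad□$$

**Theorem 4.1** *Let Assumption 2.1 hold, and let $\phi$ be positive and nondecreasing. For every $x_0$ and $B_0\succ0$, Algorithm 1 with the Wolfe or exact line search converges to $x^*$. If $\phi(\lambda)=\lambda^p$ with $p>0$, then there are $C,c>0$ such that*

$$\Delta_k\le C\exp(-c\log^*k)\qquad\text{for all }k.$$

*Proof* By (3), (4) and (6), there is $C_2$ with $\chi_k^2+y_k^Ts_k\le C_2(f_k-f_{k+1})$. Fix an index $l$ and put

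$$\delta=\min\Big\{\frac12,\frac m{8C_2}\Big\},\qquad\mu=\min\Big\{1,\frac{m}{16L\|B_l^{-1}\|}\Big\}.$$

Then $\Theta_l\le m\Delta_l/8$.

Consider any $k\ge l$ with $\Delta_k\ge(1-\delta)\Delta_l$. Lemma 4.1 gives $\Theta_k\le m\Delta_l/4$, whereas $\|g_k\|^2\ge m\Delta_l$. The component of $g_k$ on eigenvalues at most $\mu$ has squared norm at most $2\Theta_k$. Hence

$$g_k^T\phi(B_k)g_k\ge\phi(\mu)\,m\Delta_l/2 .$$

If $k$ is also good, the component of $d_k$ on eigenvalues above $2M$ has squared norm at most $\|d_k\|^2/4$. Thus $\frac34\|d_k\|^2\le\phi(2M)\,g_k^T\phi(B_k)g_k$, and

$$C_2(f_k-f_{k+1})\ge\chi_k^2=\frac{(g_k^T\phi(B_k)g_k)^2}{\|d_k\|^2}\ge\frac{3m\,\phi(\mu)}{8\,\phi(2M)}\Delta_l .$$

There are therefore at most $C_3/\phi(\mu)$ such good indices, with $C_3$ independent of $l$. At least $k/2-l$ indices in $[l,k[$ are good, so

$$\Delta_k<(1-\delta)\Delta_l\qquad\text{whenever }k>2l+2C_3/\phi(\mu).$$

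As $l$ is arbitrary, $\Delta_k\to0$.

For $\phi(\lambda)=\lambda^p$, (8) now provides indices $0=l_0<l_1<\cdots$ with $l_{j+1}\le e^{C(l_j+1)}$ and $\Delta_{l_j}\le(1-\delta)^j\Delta_0$. For a large constant $D$, the numbers $A_j=D(l_j+1)$ satisfy $A_{j+1}\le e^{A_j}$. So $l_j\le k<l_{j+1}$ implies $\log^*k\le j+1+\log^*D$, which proves the estimate. □

### 4.2 Sharpness of the Rate

Fix $p>0$ and put $q=\min\{p,1/2\}$. We construct a run in $\mathbb R^3$ that alternates between two phases. First, $N$ short zigzag steps create an eigenvalue that is exponentially small in $N$. Then one long step turns the gradient into a direction on which the matrix is that small. This permits exponentially many short steps in the next phase.

Given an orthonormal basis $e_1,e_2,e_3$, put $u_k=e_1+(-1)^ke_2/4$. Then $\|u_k\|^2=17/16$ and $u_k^Tu_{k+1}=15/16$. Let $\eta>0$ be a tolerance. We call a pair $(g,B)$ with $B\succ0$ *$N$-prepared with scale $R$* if, in some orthonormal basis and with $\alpha=N^{-3}$,

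$$g=R(e_3-\alpha u_1),\qquad\|B-u_0u_0^T\|\le\eta,\qquad e_3^TBe_3\le\alpha^{3/q}.$$

**Lemma 4.2** *Let $\delta>0$ be sufficiently small, and let $N$ be sufficiently large depending on $\eta$. Given $(g,B)$, put $d=-B^pg/\|B^pg\|$ and $E=B-Bdd^TB/d^TBd$. Suppose that, for some unit vector $z$,*

$$\big|\|g\|-1\big|\le\delta,\quad-g^Td\ge\tfrac15,\quad|z^Tg|\le\delta^2,\quad\|E\|\le\tfrac\eta2,\quad z^TBz\le\tfrac12N^{-9/q}.\tag{16}$$

*Then one can choose a step $s$ along $d$ and a new gradient $g'$ so that the updated pair $(g',B')$ is $N$-prepared with scale $R\in[\delta/20,2\delta]$, and*

$$|g'^Ts|\le\omega|g^Ts|,\qquad\tfrac12\le\|s\|\le6,\qquad-g^Ts=\tfrac{16}{17}+O(\delta).$$

*Proof* Put $e_3=(z-\delta d)/\|z-\delta d\|$ and $R=e_3^Tg$. By (16), $R\in[\delta/20,2\delta]$. Complete the basis so that $g=Re_3-\theta u_0$ with $\theta>0$. Then $\theta^2=16/17+O(\delta)$.

Let $g'=R(e_3-\alpha u_1)$. We have $y=g'-g=\theta u_0-R\alpha u_1$ and $y^Td=-g^Td+O(\delta)>0$. Choose the length of $s$ so that $y^Ts=\theta^2$. The three estimates follow from $\|g'\|=O(\delta)$.

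Finally, $B'=E+yy^T/\theta^2=u_0u_0^T+E+O(\alpha)$. Since $y\perp e_3$, (2) gives $e_3^TB'e_3=e_3^TEe_3\le2z^TBz\le\alpha^{3/q}$. □

**Lemma 4.3** *For every $\delta>0$, there are $\eta\in\,]0,1/2]$ and $N_*$ with the following property. From every $N$-prepared pair with scale $1$ and $N\ge N_*$, one can prescribe $N$ steps of the $p$-BFGS method such that:*

(i) *the strong Wolfe conditions hold;*

(ii) *the $N+1$ data satisfy (9) with $a=1/10$ and $A=2$, and each of $x_k,g_k,f_k$ varies by at most $\delta$;*

(iii) *the final pair satisfies (16) with $N$ replaced by $\lfloor1.1^{2qN/9}\rfloor$.*

*Proof* **Construction.** Translate so that $x_0=e_3$, and put $\nu_0=0$. For $k<N$, let $s_k$ be the multiple of $d_k$ whose first coordinate is $\alpha$. Prescribe

$$g_k=x_k-\alpha u_{k+1}+\alpha\nu_ke_3,\qquad f_k=\text{const}+\tfrac12\|x_k-\alpha e_1\|^2 .$$

Then

$$y_k=s_k+\alpha(u_{k+1}-u_k)+\alpha(\nu_{k+1}-\nu_k)e_3.\tag{17}$$

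For $k+1<N$, determine $\nu_{k+1}$ from $y_k^Tx_{k+1}=0$. At the last point, take $\nu_N=-1/4$.

Let $z_0$ be a unit vector orthogonal to $u_0$ and $e_3$, and put

$$z_{k+1}=z_k-s_k\,\frac{y_k^Tz_k}{y_k^Ts_k},$$

so that $z_{k+1}\perp y_k$. As long as the steps are defined, (1) and (2) give

$$x_k^TB_kx_k\le\alpha^{3/q},\qquad x_{k+1}^TE_{k+1}x_{k+1}\le\alpha^{3/q},\qquad z_{k+1}^TB_{k+1}z_{k+1}\le\eta\qquad(k<N).\tag{18}$$

**Induction.** Set $y_{-1}=\alpha u_0$ and $E_0=B_0-u_0u_0^T$. Implied constants below depend only on $p$. We claim that, for $0\le k<N$, the quantities

$$\|y_{k-1}/\alpha-u_k\|,\qquad|\nu_k|,\qquad\|E_k\|,\qquad\frac{|e_3^Tz_k|}{\|z_k\|},\qquad\|s_j/\alpha-u_j\|\ \ (j<k)\tag{19}$$

are $O(\eta^q+1/N)$. Assume that, up to index $k$, they are below a sufficiently small constant depending only on $p$. This is true for $k=0$.

Then $x_k=e_3+O(N\alpha)$. Also $B_k=\lambda P+E_k$, where $\lambda\in[1,2]$ and $P$ is the orthogonal projector onto the line of $y_{k-1}$. The eigenvalues of $B_k$ are within $\|E_k\|$ of $\lambda,0,0$, and its leading spectral projector is $P+O(\|E_k\|)$. Hence $B_k^p=\lambda^pP+O(\|E_k\|^q)$.

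By Jensen's inequality and (18), $\|B_k^px_k\|=O((x_k^TB_kx_k)^q)=O(\alpha^3)$. Therefore

$$d_k=\alpha\lambda^pP(u_{k+1}-\nu_ke_3)+O(\alpha\|E_k\|^q+\alpha^3).$$

The leading term is $y_{k-1}$ times a positive factor bounded away from zero and infinity. Since $e_1^Ty_{k-1}=\alpha$, the step size $t_k$ is positive and bounded, and

$$s_k=y_{k-1}+O(\alpha\|E_k\|^q+\alpha^3),\qquad x_k^Ts_k=-t_k(B_k^px_k)^Tg_k=O(\alpha^3).\tag{20}$$

In particular, $e_3^Ts_k=O(N\alpha^2)$. If $k+1<N$, the equation for $\nu_{k+1}$ is uniquely solvable by (17), and $\nu_{k+1}-\nu_k=O(N\alpha)$. In every case, $y_k^Ts_k/\alpha^2$ is close to $15/16$.

If all the errors vanished, $z_k$ would be orthogonal to $u_k$ and $e_3$, and the definition of $z_{k+1}$ would give $\|z_{k+1}\|=\frac{17}{15}\|z_k\|$. The unit vectors along $s_k,z_{k+1},x_{k+1}$ would have determinant $\pm15/17$. Neither value depends on the bounded third coordinate of $y_k/\alpha$. By continuity, including at the last step,

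$$\|z_{k+1}\|\ge1.1\|z_k\|,\qquad\frac{|e_3^Tz_{k+1}|}{\|z_{k+1}\|}\le\frac{|e_3^Tz_k|}{\|z_k\|}+O(N\alpha),\tag{21}$$

and these three unit vectors form a uniformly well-conditioned basis. Evaluating the semidefinite form $E_{k+1}$ on this basis by (2) and (18), we find

$$\|E_{k+1}\|=O\big(\alpha^{3/q}+\eta\,1.1^{-2(k+1)}\big).\tag{22}$$

Thus $\sum_{j\le k}\|E_j\|^q=O(\eta^q+N\alpha^3)$. Summing the errors in (17), (20) and (21), and using $N^2\alpha=1/N$, proves the claimed bounds at the next index. This closes the induction for small $\eta$ and large $N$. The bounds on $s_{N-1}$, $z_N$ and $E_N$ hold as well.

**Verification.** Let $o(1)$ refer to $\eta+1/N\to0$, uniformly in $k$. By (19) and (20),

$$-g_k^Ts_k=\big(\tfrac{15}{16}+o(1)\big)\alpha^2,\qquad y_k^Ts_k=\big(\tfrac{15}{16}+o(1)\big)\alpha^2,\qquad f_k-f_{k+1}=\big(\tfrac{15}{32}+o(1)\big)\alpha^2.$$

This gives (i).

Distinct points are at least $\alpha$ apart. The vector $g_k$ differs by less than $0.4\alpha$ from the gradient of the quadratic that defines $f_k$. All variations are $O(N\alpha)$. This gives (ii).

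For (iii), put $u_*=u_N-e_3/4$. Then

$$y_{N-1}/\alpha=u_*+o(1),\qquad B_N=\tfrac{16}{15}u_*u_*^T+o(1),\qquad g_N=e_3+o(1).$$

The next unit direction is therefore $d=u_*/\|u_*\|+o(1)$, and $-g_N^Td=1/\sqrt{18}+o(1)>1/5$. The vector $z=z_N/\|z_N\|$ satisfies $z^Tg_N=o(1)$ and $z^TB_Nz\le\frac12\,1.1^{-2N}$.

It remains to bound $E$. Given $v$, choose $v'=v+td$ orthogonal to $y_{N-1}$. Since $d$ is almost parallel to $y_{N-1}$, we have $\|v'\|^2\le2\|v\|^2$. By (2),

$$v^TEv\le v'^TB_Nv'=v'^TE_Nv'.$$

So $\|E\|\le2\|E_N\|$, which by (22) is at most $\eta/2$ once $N$ is large. □

**Theorem 4.2** *Let $p>0$, $n\ge3$, $0<\sigma<1/2$ and $\sigma<\omega<1$. There are a function satisfying Assumption 2.1 and a run of the $p$-BFGS method, with $B_0=I$ and strong Wolfe steps, such that for some $C,c>0$,*

$$\Delta_k\ge c\exp(-C\log^*k)\qquad\text{for all }k.$$

*Proof* Choose $\delta$ small, then $\eta$ from Lemma 4.3, and then $N_1$ large. Put $N_{j+1}=\lfloor1.1^{2qN_j/9}\rfloor$. A unit vector $g_0$, a unit vector $z\perp g_0$ and a sufficiently small multiple $B_0$ of $I$ satisfy (16) with $N=N_1$.

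Apply Lemmas 4.2 and 4.3 alternately. This is possible because the scaling $(x,g,f)\mapsto(Rx,Rg,R^2f)$ preserves the matrices, the Wolfe conditions and (9). Across each long step prescribe $f'=f+\frac12g^Ts$, so that this step also satisfies the strong Wolfe conditions.

The iterates form clusters. Cluster $0$ is $\{x_0\}$ and has scale $R_0=1$. Cluster $j\ge1$ has $N_j+1$ points and scale $R_j$, with $R_j/R_{j-1}\in[\delta/20,2\delta]$. Inside a cluster, (9) holds by Lemma 4.3.

Let $i$ belong to cluster $j$, and $l$ to a later cluster. Normalize $R_j=1$, and let $s$ be the long step leaving cluster $j$ from a point with gradient $g$. Summing geometric series, we obtain

$$x_l-x_i=s+O(\delta),\quad g_i=g+O(\delta),\quad g_l=O(\delta),\quad f_i-f_l=-\tfrac12g^Ts+O(\delta),$$

with absolute constants. So both $D_{il}$ and $D_{li}$ equal $8/17+O(\delta)$. Since $1/2\le\|s\|\le6$, (9) holds for all pairs with uniform constants. Lemma 2.2 and Remark 2.1 provide the function and the run.

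Put $A_j=(q\ln1.1)N_j/9\le N_j$. For large $N_1$ we have $A_1\ge1$ and $A_{j+1}\ge e^{A_j}$, so $\log^*N_j\ge j-1$. An index $k$ in cluster $j\ge2$ is at least $N_{j-1}$. Hence $j\le\log^*k+2$ in every cluster. The theorem follows from $\|g_k\|\ge\frac12(\delta/20)^j$, valid before the final scaling, and $\Delta_k\ge\|g_k\|^2/(2L)$. □

## 5 Methods with an Exponent $p\le-2$

We finally show that the exponent $2$ in Assumption 3.1 is the best possible. As in the *DFP* example of Liu et al. [6], the iterates wind around a circle, have radial gradients and are shown to be well separated. The four-step pattern and the interpolation by a strongly curved radial profile are specific to the present method.

**Theorem 5.1** *Let $p\le-2$, $n\ge2$, $0<\sigma<1/2$ and $\sigma<\omega<1$. There are a function satisfying Assumption 2.1 and a point $x_0$ for which the $p$-BFGS method with $B_0=I$ and the exact line search has $\inf_k\|g_k\|>0$. All its steps satisfy the strong Wolfe conditions.*

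*Proof* **The recurrence.** For $k\ge1$, put

$$e_k=(\cos\psi_k,\sin\psi_k)^T,\quad\tau_k=(-\sin\psi_k,\cos\psi_k)^T,\quad x_k=\rho_ke_k,\quad g_k=r_ke_k .$$

Suppose that, in the basis $(\tau_k,e_k)$,

$$B_k=a_kA_k,\qquad A_k=\begin{pmatrix}1&b_k\\b_k&b_k^2+z_k\end{pmatrix}.$$

Define $\vartheta_k=-\arctan\big((A_k^p)_{22}/(A_k^p)_{12}\big)$ and

$$\psi_{k+1}=\psi_k+\vartheta_k,\qquad\rho_{k+1}=\rho_k\cos\vartheta_k,\qquad r_{k+1}=r_k(\cos\vartheta_k+b_{k+1}\sin\vartheta_k).$$

Then

$$s_k=\rho_k\sin\vartheta_k\,\tau_{k+1},\qquad y_k=r_k\sin\vartheta_k\,(\tau_{k+1}+b_{k+1}e_{k+1}).$$

The vector $s_k$ is parallel to $d_k$, and $g_k^Ts_k=-r_k\rho_k\sin^2\vartheta_k<0$. So it is a positive multiple of $d_k$, with $g_{k+1}^Ts_k=0$. By (1), $B_{k+1}$ again has the displayed form. Writing $c_k=a_kz_k$, we have

$$a_{k+1}=\frac{r_k}{\rho_k},\qquad c_{k+1}=\frac{\det B_k}{\tau_{k+1}^TB_k\tau_{k+1}}=\frac{c_k}{(\cos\vartheta_k-b_k\sin\vartheta_k)^2+z_k\sin^2\vartheta_k}.\tag{23}$$

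Thus $z_{k+1}$ is known before $b_{k+1}$ is chosen.

Start from $\psi_1=0$ and $\rho_1=r_1=a_1=1$. Take

$$b_k=\tfrac14,\quad8,\quad-\tfrac14-\varsigma K/z_k,\quad8\qquad\text{for }k\equiv1,2,3,0\pmod4,$$

respectively, where $\varsigma=1$ if $p<-2$ and $\varsigma=-1$ if $p=-2$. We choose $K$ large, and then $z_1$ large depending on $K$. The positive constants $c,C$, and those implied by $O(\cdot)$ and by the two-sided bound $\asymp$, depend only on $p$.

**Asymptotics.** Assume for the moment that $r_k,\rho_k\in[0.99,1.01]$ and $z_k\ge z_1/2$. Put $\zeta_k=z_k^{p+2}\in\,]0,1]$. The eigenvalues of $A_k$ are $1+O(1/z_k)$ and $z_k+O(1)$. The leading eigenvector is $(\sin\gamma,\cos\gamma)^T$ with $\gamma=b_k/z_k+O(z_k^{-2})$. Hence

$$(A_k^p)_{12}=-b_k/z_k+O(z_k^{-2}),\qquad(A_k^p)_{22}=(b_k^2+\zeta_k)/z_k^2+O(z_k^{-3}).$$

Together with (23), this gives

$$\vartheta_k=\frac{b_k+\zeta_k/b_k}{z_k}+O(z_k^{-2}),\qquad c_{k+1}-c_k=a_k\Big(b_k^2-\frac{\zeta_k^2}{b_k^2}\Big)+O(z_k^{-1}).\tag{24}$$

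Over any four consecutive steps, $c_k$ increases by an amount between $80$ and $140$. Since $a_{k+1}/a_k=1+O(1/z_k)$, it follows that $z_{k+1}-z_k=O(1)$ and $z_k\asymp z_1+k$.

For $k\equiv1\pmod4$, summing $\ln(r_{j+1}/r_j)=b_{j+1}\vartheta_j+O(z_j^{-2})$ over one period gives

$$\ln\frac{r_{k+4}}{r_k}=\frac{b_{k+2}+1/4}{z_k}\Big(16+\frac{\zeta_k}8+\frac{32\zeta_k}{b_{k+2}}\Big)+O(z_k^{-2}).$$

The bracket is close to $16$ if $p<-2$, and close to $-112$ if $p=-2$. By the choice of $\varsigma$, for large $K$,

$$r_k-r_{k+4}\asymp Kz_k^{-2},\qquad\rho_k-\rho_{k+4}\asymp z_k^{-2}.\tag{25}$$

Inside a period, $r_j$ varies by $O(1/z_k)$. Therefore $r_k$ and $\rho_k$ equal $1+O(K/z_1)$, and $c_k\ge z_1-O(1)$. For large $z_1$, these estimates strictly improve the temporary assumptions, which consequently hold for all $k$ by induction.

**Separation.** We claim that

$$\|x_i-x_j\|\ge c\,(1/z_i+1/z_j)\qquad(1\le i<j).\tag{26}$$

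Since $z_j\ge cz_i$, it suffices to obtain the bound $c/z_i$. Fix a small $\epsilon>0$ such that $z_l/z_i\in[0.99,1.01]$ and $|\psi_l-\psi_i|\le1$ for $i\le l\le i+\epsilon z_i$.

In this range, (24) gives $z_i\vartheta_l\ge7.5$ for even $l$, and $0.2\le z_i|\vartheta_l|\le4.5$ for odd $l$. The angle $\vartheta_l$ is negative only for $l\equiv3\pmod4$. In a sum of two or more consecutive angles, each negative one can be paired with its own even neighbor. So $|\psi_j-\psi_i|\ge0.2/z_i$ if $j\le i+\epsilon z_i$. For larger $j$,

$$\rho_i-\rho_j\ge c\sum_{i\le l<j}\vartheta_l^2\ge c/z_i,$$

after decreasing $c$. This proves (26).

**Interpolation.** Define $F$ by $F(1)=0$, with $F'$ the piecewise linear interpolant of the points $(\rho_k,r_k)$, $k\equiv1\pmod4$. Put $f_k=F(\rho_k)$. By (25), the slopes of $F'$ lie between $cK$ and $CK$. Moreover, $|r_j-F'(\rho_j)|=O(1/z_j)$ for every $j$. By (26), this error is $O(\|x_i-x_j\|)$ for each $i\ne j$. It follows that $\|g_i-g_j\|\le CK\|x_i-x_j\|$.

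With $h=\rho_i-\rho_j$, we also have

$$\begin{aligned}D_{ij}&=F(\rho_i)-F(\rho_j)-r_jh+\frac{r_j}{2\rho_j}\big(\|x_i-x_j\|^2-h^2\big)\\&\ge(cK/2-1)h^2-C|h|\,\|x_i-x_j\|+0.4\|x_i-x_j\|^2\ \ge\ \tfrac14\|x_i-x_j\|^2,\end{aligned}$$

provided that $K$ is large. So (9) holds for $i,j\ge1$. As $z_1\to\infty$, uniformly in $k$,

$$\frac{f_k-f_{k+1}}{|g_k^Ts_k|}=(1+o(1))\frac{1-\cos\vartheta_k}{\sin^2\vartheta_k}=\frac12+o(1).$$

Hence the strong Wolfe conditions hold.

**The first step.** Put

$$x_0=e_1-4\tau_1,\qquad g_0=-4\tau_1,\qquad f_0=8,\qquad B_0=z_1I.$$

Then $s_0=4\tau_1$ is a positive multiple of $d_0$, with $g_1^Ts_0=0$ and $f_0-f_1=\frac12|g_0^Ts_0|$. Since $y_0=4\tau_1+e_1$, the update produces the required $B_1$.

For $j\ge1$, we have $3\le\|x_0-x_j\|\le6$ and $\|g_0-g_j\|\le6$. Also, $D_{0j}\ge9-\sqrt{17}-o(1)$ and $D_{j0}\ge4-o(1)$. Thus (9) holds for all the data, and $\|g_k\|\ge0.99$ throughout. Lemma 2.2 and Remark 2.1 complete the proof. □

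## 6 Conclusions

For strongly convex functions with Lipschitz gradient and the Wolfe line search, the directions $-B_k^pg_k$ behave as follows.

| Exponent | Worst-case behavior | Theorems |
|---|---|---|
| $p\le-2$ | Failure is possible for $n\ge2$ | 5.1 |
| $-2<p\le0$ | R-linear convergence | 3.1 |
| $p>0$ | Convergence, with worst-case error $\exp(-\Theta(\log^*k))$ for $n\ge3$ | 4.1, 4.2 |

The classical method $p=-1$ lies in the middle of the range of linear convergence. The results also explain the role of the identity term in the direction of [7]: $-(I+B_k)g_k$ converges linearly, whereas $-B_kg_k$ can require a tower of exponentials.

The two examples have Lipschitz gradients and are not claimed to be twice continuously differentiable. The lower bound for $p>0$ uses suitably chosen strong Wolfe steps. For backtracking from $t=1$, we have proved convergence when $-2<p\le0$, and the other exponents remain open.
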